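\documentclass[12pt,a4paper]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[An SIR model with two fractional orders]{Growth thresholds for global solvability and regional control of an SIR model with two fractional orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an SIR system with regional vaccination and treatment on a bounded Lipschitz domain of $\mathbb R^n$, $n\ge2$. Susceptible and infected individuals diffuse by spectral Neumann fractional Laplacians of orders $\alpha,\beta\in(0,2]$, not both equal to $2$. The incidence is $Sg(t,x,I)$, with $g\ge0$ locally Lipschitz in $I$. Solutions with bounded nonnegative data are global, and bounded uniformly in time and in the controls, for every $g$ if $\alpha=\beta$, for subexponential $g$ if $\alpha<\beta$, and for $g=o(I^{p_*})$, $p_*=\alpha/(\alpha-\beta)$, if $\alpha>\beta$. Among incidences that may depend on $t$ and $x$, the exponential threshold and the exponent $p_*$ are sharp. If $\alpha>2\beta$ and $p>\alpha/(\alpha-2\beta)$, then on a cube with constant removal rate even $g=kI^p$ leads to blow-up, for suitable data and a suitable, arbitrarily small, treatment. In the global cases an optimal control exists, and we characterize it when $g$ is $C^1$ in $I$.
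\end{abstract}

\maketitle

\section{Introduction}

We consider the controlled epidemic system
\begin{equation}\label{sys}
\begin{aligned}
\partial_tS&=-d_1(-\Delta_N)^{\alpha/2}S-Sg(t,x,I)-a_1(x)S+b(x)-\chi_\omega u_1S,\\
\partial_tI&=-d_2(-\Delta_N)^{\beta/2}I+Sg(t,x,I)-a_2(x)I-u_2I,
\end{aligned}
\end{equation}
for $t>0$ and $x\in\Omega\subset\mathbb R^n$, with $S(0)=S_0$ and $I(0)=I_0$. The unknowns are the susceptible density $S$ and the infected density $I$. The vaccination rate $u_1$ acts only in a measurable region $\omega\subset\Omega$, and $u_2$ is the treatment rate. The choice $g=kI$ gives the incidence of Kermack and McKendrick \cite{KM}. Superlinear and saturated incidences go back to Liu, Levin and Iwasa \cite{LLI}, and different fractional orders for the two compartments appear in Zhao and Ruan \cite{ZR}.

Our starting point is the work of S.~Ahmad \cite{Ah}, where $n=2$, $\alpha=\beta$ and $g=I\psi(I)$ with $\psi\in C^1$. Theorem 3.2 of \cite{Ah} asserts that the solution is bounded on every finite time interval, and the results on optimal control rest on it. The bound on $I$ is obtained there by letting $p\to\infty$ in an $L^p$ duality estimate whose constant is not shown to be independent of $p$. We therefore do not use it.

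For classical diffusion, $\alpha=\beta=2$, much is known about the system without linear terms. Haraux and Youkana \cite{HY} treated subexponential reactions. Martin and Pierre \cite{MP} removed all growth conditions in $\mathbb R^n$ when $d_1\ge d_2$, by comparing heat kernels. For $d_1<d_2$, Herrero, Lacey and Vel\'azquez \cite{HLV} reached exponential growth. Recently Wang \cite{Wa}, and Douaifia and Abdelmalek \cite{DA} on convex domains, reached $\exp(I^\lambda)$ with $\lambda<d_2/(d_2-d_1)$. We add nothing to the classical case.

For spectral fractional Laplacians on bounded domains, the closest result is that of Daoud \cite[Theorem 3.2]{Da}. It gives global existence for triangular systems under polynomial growth and the ordering $\alpha\le\beta<2$. In $\mathbb R^n$, for an autonomous balance law without linear terms, B.~Ahmad et al.\ \cite{AAAKT} state global existence under polynomial growth if $\alpha\le\beta$, and with no growth condition if $\beta\le\alpha$. Our examples lie outside that setting, but they show that the analogue of the last statement is false for \eqref{sys} when $\beta<\alpha$.

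Here we determine how fast $g$ may grow. For $\alpha>\beta$ put
\[
p_*=\frac{\alpha}{\alpha-\beta}.
\]
Under the assumptions listed below, we prove the following.
\begin{itemize}
\item Solutions are global and bounded, uniformly in time and in the controls, in three situations: $\alpha=\beta<2$ and $g$ is arbitrary; $\alpha<\beta$ and $g$ is subexponential; $\alpha>\beta$ and $g=o(I^{p_*})$ (Theorem \ref{global}). In the first, which covers the fractional case of \cite{Ah} with $\psi\ge0$, the bound does not depend on $g$.
\item If $\alpha\neq\beta$ and $\alpha<n$, the growth conditions of Theorem \ref{global} are also necessary, in the class of incidences depending on $(t,x)$ (Theorem \ref{necessary}).
\item If $\alpha>\beta$ and $p>p_*$, there is a time-independent saturated incidence $g(x,I)\le kI^p$ for which an outbreak of arbitrarily small mass blows up under every admissible control (Theorem \ref{saturated}).
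\item If $\alpha>2\beta$ and $p>\alpha/(\alpha-2\beta)$, then on a cube with constant $a_2$ the pure power $g=kI^p$ blows up for suitable data and a suitable, arbitrarily small, treatment (Theorem \ref{power}).
\end{itemize}
We do not determine the exact threshold for incidences that depend on $I$ alone, nor whether these can blow up when both controls vanish.

\subsection*{Model assumptions}
Write $Q_T=(0,T)\times\Omega$ and $Q_\omega=(0,T)\times\omega$. The following hypotheses are in force throughout.
\begin{enumerate}
\item $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz domain, $d_1,d_2>0$, and $\alpha,\beta\in(0,2]$ are not both equal to $2$.
\item $a_1,a_2,b,S_0,I_0\in L^\infty(\Omega)$ are nonnegative, and $\int_\Omega a_i>0$ for $i=1,2$.
\item $g(t,x,z)\ge0$ is measurable, $g(t,x,0)=0$, and $g$ is Lipschitz in $z$ on bounded subsets of $[0,\infty)$, uniformly in $(t,x)$.
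\end{enumerate}
A \emph{growth function} is a nondecreasing, locally Lipschitz $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. Every $g$ as above satisfies $g(t,x,z)\le G(z)$ for some growth function.

Given $U_1,U_2\ge0$, the set $U_{ad}$ consists of the measurable pairs $u=(u_1,u_2)$ with $0\le u_1\le U_1$ on $(0,\infty)\times\omega$ and $0\le u_2\le U_2$ on $(0,\infty)\times\Omega$. As in \cite{Ah}, the cost on a horizon $T$ is
\begin{equation}\label{cost}
J(u)=\frac\rho2\|I\|_{L^2(Q_T)}^2+\frac{\sigma_1}2\|u_1\|^2_{L^2(Q_\omega)}+\frac{\sigma_2}2\|u_2\|^2_{L^2(Q_T)},\qquad \rho,\sigma_1,\sigma_2>0 .
\end{equation}

Section \ref{s:pre} collects the linear tools. Section \ref{s:global} proves global existence, and Section \ref{s:blow} contains the three blow-up theorems. Sections \ref{s:opt} and \ref{s:nec} extend the control results of \cite{Ah} to the range of Theorem \ref{global}.

\section{Preliminaries}\label{s:pre}

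Let $(\lambda_j,e_j)_{j\ge0}$ be the eigenpairs of the Neumann Laplacian, orthonormal in $L^2(\Omega)$. Its powers are $(-\Delta_N)^{s}v=\sum_j\lambda_j^s\langle v,e_j\rangle e_j$, with their natural domains. We set $\theta_1=\alpha$, $\theta_2=\beta$ and
\[
A_i=d_i(-\Delta_N)^{\theta_i/2},\qquad P_i(t)=e^{-tA_i},\qquad E_i(t)=e^{-t(A_i+a_i)} .
\]
The operator $P_i(t)$ has a symmetric kernel $K_i(t,x,y)\ge0$, and $P_i(t)1=1$. We also write
\[
c_1=a_1+\chi_\omega u_1,\qquad c_2=a_2+u_2,\qquad \Lambda=\max_i(\|a_i\|_\infty+U_i).
\]
The letters $c,C$ denote positive constants, and $f\asymp h$ means $ch\le f\le Ch$.

\begin{lemma}\label{kernel}
For $0<t\le2$, $x,y\in\Omega$ and $L>0$,
\begin{align}
K_i(t,x,y)&\le Ct\,(t^{1/\theta_i}+|x-y|)^{-n-\theta_i},\label{up}\\
K_i(t,x,y)&\ge c_L\,t^{-n/\theta_i}\qquad\text{if }|x-y|\le Lt^{1/\theta_i}.\label{low}
\end{align}
If $\theta_i<2$, the two sides of \eqref{up} are comparable.
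\end{lemma}

\begin{proof}
The Neumann heat kernel $h_\tau$ of a bounded Lipschitz domain satisfies
\[
c\min(\tau,1)^{-n/2}e^{-C|x-y|^2/\tau}\le h_\tau(x,y)\le C\min(\tau,1)^{-n/2}e^{-c|x-y|^2/\tau}
\]
for all $\tau>0$; see \cite[Chapter 3]{GS}. This settles the case $\theta_i=2$. It also gives
\[
c\tau^{-n/2}e^{-C|x-y|^2/\tau}\le h_\tau(x,y)\le C\tau^{-n/2}e^{-c|x-y|^2/\tau}+C(1-e^{-\tau}).
\]
If $\theta_i<2$, integrate in $\tau$ against the probability measure with Laplace transform $\exp(-td_i\lambda^{\theta_i/2})$. This yields
\[
c\,\Gamma_{ct}(x-y)\le K_i(t,x,y)\le C\,\Gamma_{Ct}(x-y)+Ct,
\]
where $\Gamma_t$ is the kernel of $\exp(-t(-\Delta)^{\theta_i/2})$ in $\mathbb R^n$. By \cite{BG}, $\Gamma_t(z)\asymp t(t^{1/\theta_i}+|z|)^{-n-\theta_i}$. The term $Ct$ is absorbed because $\Omega$ is bounded and $t\le2$.
\end{proof}

Linear equations are understood through Duhamel's formula.

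\begin{lemma}\label{linear}
Let $v_0,f\ge0$ and $w$ be bounded and measurable. The solution of $\partial_tv+A_iv+w(t,x)v=f$, $v(0)=v_0$, is nonnegative, and it decreases when $w$ increases. In particular $0\le E_i(t)\le P_i(t)$. Moreover, for some $\nu>0$,
\begin{equation}\label{decay}
\|E_i(t)\|_{L^\infty\to L^\infty}\le Ce^{-\nu t}\quad(t\ge0),\qquad
\|E_i(t)\|_{L^1\to L^\infty}\le Ce^{-\nu t}\quad(t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ge\|w\|_\infty$, the function $\tilde v=e^{\lambda t}v$ solves $\partial_t\tilde v+A_i\tilde v=(\lambda-w)\tilde v+e^{\lambda t}f$. Its Picard iterates are nonnegative. Monotonicity in $w$ follows by applying this to the difference of two solutions. Next, by \eqref{low},
\[
1-E_i(1)1=\int_0^1E_i(s)a_i\,ds\ge e^{-\|a_i\|_\infty}\int_{1/2}^1P_i(s)a_i\,ds\ge c>0 .
\]
This proves the first bound in \eqref{decay}. The second follows from $E_i(t)\le E_i(t-1)P_i(1)$ and \eqref{up}.
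\end{proof}

Expansion in the basis $(e_j)$ gives the following standard fact.

\begin{lemma}\label{energy}
If $v_0\in D(A_i^{1/2})$ and $f\in L^2(Q_T)$, the solution of $\partial_tv+A_iv=f$, $v(0)=v_0$, satisfies, for $t\le T$,
\[
\int_0^t\big(\|\partial_sv\|_2^2+\|A_iv\|_2^2\big)ds+\|A_i^{1/2}v(t)\|_2^2=\|A_i^{1/2}v_0\|_2^2+\int_0^t\|f\|_2^2\,ds .
\]
\end{lemma}

\section{Existence of a uniformly bounded global solution}\label{s:global}

A \emph{solution} of \eqref{sys} on $[0,T')$ is a pair of nonnegative functions in $C([0,T');L^2(\Omega))$ that are bounded on $Q_T$ for each $T<T'$ and satisfy Duhamel's formula. We write $q=Sg(t,x,I)$, and set $q=0$ for $t<0$. In the lemmas of this section, constants depend only on $\Omega,\alpha,\beta,d_i,a_i$.

\begin{lemma}[Local existence]\label{local}
For each $u\in U_{ad}$ there is a unique maximal solution, defined on $[0,T_{\max})$. If $T_{\max}<\infty$, then $I$ is unbounded. With $M=\|S_0\|_\infty+C\|b\|_\infty$ we have, for $t<T_{\max}$,
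\begin{equation}\label{consume}
S(t)\le M,\qquad \int_{t-1}^tP_1(t-s)q(s)\,ds\le M .
\end{equation}
\end{lemma}

\begin{proof}
Extend $g$ by $0$ to $z<0$. The contraction principle in $L^\infty(Q_T)^2$ gives existence and uniqueness for a time bounded below in terms of $\|S_0\|_\infty+\|I_0\|_\infty$. Apply Lemma \ref{linear} to $S$, with $w=c_1+g\ge a_1$ and $f=b$. It gives $0\le S\le\|S_0\|_\infty+C\|b\|_\infty$. Hence $q\ge0$ and $I\ge0$, and only $I$ can become unbounded. Finally, write Duhamel's formula for $S$ from the time $t_1=\max(t-1,0)$. Since $S\ge0$, the integral in \eqref{consume} is at most $\|S(t_1)\|_\infty+\|b\|_\infty$.
\end{proof}

Averaging \eqref{consume} in time limits the number of infections in a small ball.

\begin{lemma}\label{ball}
For $t<T_{\max}$, $x\in\Omega$ and $0<r^\alpha\le\tau\le1$,
\[
\int_{t-\tau}^t\int_{\Omega\cap B(x,r)}q\,dy\,ds\le CM\tau\Big(\int_{r^\alpha}^{2\tau}\zeta^{-n/\alpha}d\zeta\Big)^{-1}.
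\]
\end{lemma}

\begin{proof}
For every $t'>t-\tau$,
\[
\int_{t-\tau}^{\min(t,t')}P_1(t'-s)q(s)\,ds\le M .
\]
For $t'\le t$ this follows from \eqref{consume}. For $t'>t$, apply $P_1(t'-t)$ to the case $t'=t$. Integration over $t'\in(t-\tau,t+2\tau)$ gives
\[
\int_{t-\tau}^t\int_\Omega q(s,y)\int_{r^\alpha}^{2\tau}K_1(\zeta,x,y)\,d\zeta\,dy\,ds\le3M\tau .
\]
Now restrict to $|x-y|<r$ and use \eqref{low}.
\end{proof}

For $0<\tau\le1$ define
\[
\Phi(\tau)=\begin{cases}
1,&\alpha=\beta<2,\\
\log(2/\tau),&\alpha<\beta,\\
\tau^{1-\alpha/\beta},&\beta<\alpha<n,\\
\tau^{1-\alpha/\beta}/\log(2/\tau),&\beta<\alpha=n=2 .
\end{cases}
\]
The first case of the next lemma is the kernel comparison of Martin and Pierre \cite{MP}. It needs no ordering of $d_1,d_2$ here, because the kernels have polynomial tails. The other cases use a dyadic splitting in time, as does \cite{DA} for $\alpha=\beta=2$.

\begin{lemma}\label{apriori}
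If $q\le H$ on $Q_t$, then for every $0<\tau\le1$,
\begin{equation}\label{key}
\|I(t)\|_\infty\le\|I_0\|_\infty+CM\Phi(\tau)+\tau H .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{linear}, $I(t)\le\|I_0\|_\infty+\int_{-\infty}^tE_2(t-s)q(s)\,ds$. The times $s>t-\tau$ contribute at most $\tau H$. Integrating \eqref{consume} over $\Omega$ shows that $q$ has mass at most $M|\Omega|$ in each time interval of length one. By \eqref{decay}, the times $s<t-1$ therefore contribute at most $CM\le CM\Phi(\tau)$. It remains to prove
\[
\int_{t-1}^{t-\tau}P_2(t-s)q(s)\,ds\le CM\Phi(\tau).
\]
If $\alpha=\beta<2$, then $K_2\le CK_1$ for times up to $1$ by Lemma \ref{kernel}, and \eqref{consume} concludes.

Otherwise let $\zeta=2^{-j}$, $j\ge0$, and $r=\zeta^{1/\beta}$. For $\zeta/2\le t-s\le\zeta$, \eqref{up} gives $K_2(t-s,x,y)\le Cr^{-n}(1+|x-y|/r)^{-n-\beta}$. Summing over a tiling of $\mathbb R^n$ by cubes of diameter $r/2$, we get
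\[
D_j:=\Big\|\int_{t-\zeta}^{t-\zeta/2}P_2(t-s)q(s)\,ds\Big\|_\infty\le Cr^{-n}\sup_{x\in\Omega}\int_{t-\zeta}^t\int_{\Omega\cap B(x,r)}q .
\]
Apply Lemma \ref{ball} on a time interval of length $\max(\zeta,r^\alpha)$.
\begin{itemize}
\item If $\alpha<\beta$, this length is $r^\alpha$, and $D_j\le CM$.
\item If $\beta<\alpha<n$, it is $\zeta$, and $D_j\le CM\zeta r^{-\alpha}=CM\Phi(\zeta)$.
\item If $\beta<\alpha=n$, it is $\zeta$, and $D_j\le CM\zeta r^{-\alpha}/\log(2\zeta r^{-\alpha})\le CM\Phi(\zeta)$.
\end{itemize}
Sum over the $j$ with $2^{-j}>\tau$. In the first case there are at most $C\log(2/\tau)$ terms. In the other two the sum of the bounds is at most a constant times the last one.
\end{proof}

\begin{theorem}[Global existence]\label{global}
Let $g\le G$ for a growth function $G$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\alpha=\beta<2$;
\item[(ii)] $\alpha<\beta$ and $\liminf_{z\to\infty}z^{-1}\log(1+G(z))=0$;
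\item[(iii)] $\beta<\alpha<n$ and $\liminf_{z\to\infty}z^{-p_*}G(z)=0$;
\item[(iv)] $\beta<\alpha=n=2$ and $\liminf_{z\to\infty}z^{-p_*}(\log z)^{1-p_*}G(z)=0$.
\end{enumerate}
Then $T_{\max}=\infty$ for every $u\in U_{ad}$, and
\[
0\le S\le M,\qquad 0\le I\le N\qquad\text{on }(0,\infty)\times\Omega .
\]
The constants $M,N$ are independent of $u,U_1,U_2,\omega$, and depend on $g$ only through $G$. In case {\rm(i)} one can take $N=\|I_0\|_\infty+C(\|S_0\|_\infty+\|b\|_\infty)$, with $C$ independent of $G$.

If also $S_0\in D(A_1^{1/2})$ and $I_0\in D(A_2^{1/2})$, the solution $(y_1,y_2)=(S,I)$ is strong. More precisely, for each $T>0$ there is $C_T$, independent of $u\in U_{ad}$, such that
\[
\|\partial_ty_i\|_{L^2(Q_T)}+\|A_iy_i\|_{L^2(Q_T)}+\sup_{t\le T}\|A_i^{1/2}y_i(t)\|_2\le C_T,\qquad i=1,2.
\]
\end{theorem}

\begin{proof}
For $N>0$, replace $g$ by $g(t,x,\min(z,N))$. The truncated system has $q\le MG(N)$. Its solution is therefore global and satisfies \eqref{key} with $H=MG(N)$. Suppose that $N$ and $\tau\in(0,1]$ satisfy
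\begin{equation}\label{close}
\|I_0\|_\infty+CM\Phi(\tau)+\tau MG(N)\le N .
\end{equation}
Then the truncation is inactive, and we have the required solution of \eqref{sys}.

In case (i), any $N>\|I_0\|_\infty+CM$ works with $\tau$ small. In the other cases let $N\to\infty$ along a sequence that realizes the lower limit. In case (ii), take $\tau=1/(1+G(N))$; the left side of \eqref{close} is then $o(N)$.

For the last two cases, note that $(1-p_*)(1-\alpha/\beta)=1$. Take $\tau=(\varepsilon N)^{1-p_*}$ in case (iii), and $\tau=(\varepsilon N\log N)^{1-p_*}$ in case (iv). For large $N$ we get $\Phi(\tau)=\varepsilon N$ and $\Phi(\tau)\le\varepsilon N/(p_*-1)$, respectively. Fix $\varepsilon$ so small that $CM\Phi(\tau)\le N/2$. Since $\tau G(N)=o(N)$ along the sequence, \eqref{close} follows.

The right-hand sides of the two equations are now bounded, so the last assertion follows from Lemma \ref{energy}.
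\end{proof}

\section{Blow-up beyond the thresholds}\label{s:blow}

\subsection{Necessity of the growth conditions}
We first prescribe a singular solution and then read off a transmission coefficient, in the spirit of Pierre and Schmitt \cite{PS}.

\begin{theorem}\label{necessary}
Let $\alpha<\beta$ or $\beta<\alpha<n$. Let $G$ be a growth function that violates the corresponding condition {\rm(ii)} or {\rm(iii)} of Theorem \ref{global}. For every $u\in U_{ad}$ and every small $T>0$, there are positive constant data $S_0,I_0$ and a measurable $\kappa(t,x)\in[0,1]$ such that $T_{\max}=T$ for $g=\kappa(t,x)G(z)$.
\end{theorem}

\begin{proof}
After a translation we may assume $T\le1$ and $B(0,2T^{1/\beta})\subset\Omega$. Let $\theta=\max(\alpha,\beta)$ and $L>0$. For $0\le s<T$ put
\[
r(s)=(T-s)^{1/\beta},\qquad \Sigma_s=\{r(s)<|x|<2r(s)\},\qquad q(s)=L\,r(s)^{-\theta}\chi_{\Sigma_s}.
\]
Define $S$ and $I$ on $[0,T)$ by the linear equations
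\[
\partial_tS+A_1S+c_1S=b-q,\qquad \partial_tI+A_2I+c_2I=q,
\]
with constant data to be chosen.

\textbf{Step 1.} We claim that $\int_0^tP_1(t-s)q(s)\,ds\le CL$ for all $t<T$.

Let $\alpha<\beta$ and fix $x$. The times with $r(s)/2\le|x|\le3r(s)$ contribute at most $L\int ds/(T-s)\le L\beta\log6$. At all other times $\operatorname{dist}(x,\Sigma_s)\ge r(s)/2$, so \eqref{up} gives $P_1(t-s)\chi_{\Sigma_s}(x)\le Cr(s)^{\beta-\alpha}$. These times contribute at most $CL\int_0^T(T-s)^{-\alpha/\beta}ds\le CL$.

Let $\beta<\alpha<n$. By \eqref{up},
\[
P_1(t-s)q(s)\le CL\,r(s)^{-\alpha}\min\{1,r(s)^n(t-s)^{-n/\alpha}\}.
\]
When $T-s\le2(T-t)$ we have $r(s)\asymp r(t)$. Since $n>\alpha$, these times contribute at most $CL$. At all other times $t-s\ge(T-s)/2$. Their contribution is at most $CL\int_0^1\zeta^{(n-\alpha)/\beta-n/\alpha}d\zeta$, which is finite because $\beta<\alpha<n$.

The claim and Lemma \ref{linear} give $S\ge e^{-\Lambda}S_0-CL$.

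\textbf{Step 2.} Let $x\in\Sigma_t$ and $T-s\ge2(T-t)$. Then $t-s\asymp r(s)^\beta$, and $|x-y|\le4r(s)$ for $y\in\Sigma_s$. By \eqref{low}, $P_2(t-s)\chi_{\Sigma_s}(x)\ge c$. Hence
\[
I(t,x)\ge e^{-\Lambda}\Big(I_0+cL\int_{\min(2(T-t),T)}^T\zeta^{-\theta/\beta}d\zeta\Big).
\]
So there is $c_0>0$, independent of $L$, with the following property: for any $L$ and $z_0$, a large enough $I_0$ gives
\[
I(t,x)\ge\max\{z_0,\ c_0L\,\Phi(T-t)\}\qquad(0\le t<T,\ x\in\Sigma_t).
\]

\textbf{Step 3.} If $\alpha<\beta$, there are $\lambda,z_0>0$ with $G(z)\ge e^{\lambda z}$ for $z\ge z_0$, and we take $L=1/(\lambda c_0)$. If $\beta<\alpha$, there are $\lambda,z_0>0$ with $G(z)\ge\lambda z^{p_*}$ for $z\ge z_0$. We then take $L=1$ and note that $\Phi(T-t)^{p_*}=r(t)^{-\alpha}$. In both cases Step 2 gives $q\le C_1G(I)$ for some $C_1>0$. By Step 1 we can choose $S_0$ so that $S\ge C_1$.

Put $\kappa=q/(SG(I))$ for $t<T$, $x\in\Sigma_t$, and $\kappa=0$ elsewhere. Then $0\le\kappa\le1$, the pair $(S,I)$ solves \eqref{sys} on $[0,T)$, and $I$ is unbounded.
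\end{proof}

\subsection{Blow-up under every admissible control}
The next incidence is of the saturated type in \cite{LLI}, with an inhibition coefficient that vanishes at one point.

\begin{theorem}\label{saturated}
Let $\beta<\alpha$, $p>p_*$, $k>0$ and $x_0\in\Omega$. Choose $\mu$ in the nonempty interval $(\beta p/(p-1),\alpha)$, and let
\[
g(x,z)=\frac{kz^p}{1+|x-x_0|^\mu z^p}.
\]
For all $s_0,\varepsilon>0$ there is a bounded $\underline I_0\ge0$ with $\int_\Omega\underline I_0<\varepsilon$ such that $T_{\max}\le\varepsilon$ whenever $S_0\ge s_0$, $I_0\ge\underline I_0$ and $u\in U_{ad}$.
\end{theorem}

\begin{proof}
Take $x_0=0$ and write $B_r=B(0,r)$. We have $g\le k|x|^{-\mu}$ and $\mu<n$. Splitting the integral at $|y|=\zeta^{1/\alpha}$ and using \eqref{up} gives $P_1(\zeta)|\cdot|^{-\mu}\le C\zeta^{-\mu/\alpha}$ for $\zeta\le1$.

Let $v$ solve $\partial_tv+A_1v+(c_1+g(x,I))v=0$, $v(0)=s_0$. By Lemma \ref{linear}, $0\le v\le s_0$ and $S\ge v$. Hence, for $t<\min(1,T_{\max})$,
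\[
S(t)\ge s_0-s_0\int_0^tP_1(\zeta)\big(\Lambda+k|\cdot|^{-\mu}\big)d\zeta\ge s_0\big(1-\Lambda t-Ct^{1-\mu/\alpha}\big).
\]
Thus $S\ge s_0/2$ for $t<\min(T_0,T_{\max})$, where $T_0\in(0,1]$ depends neither on the data nor on $u$.

For a small $r_0$ with $B_{r_0}\subset\Omega$, set $r_j=2^{-j}r_0$, $t_0=0$ and $t_{j+1}=t_j+r_j^\beta$. We require $t_\infty:=\lim t_j<\min(T_0,\varepsilon)$. Suppose that $T_{\max}>t_\infty$. We prove by induction that
\begin{equation}\label{ind}
I\ge r_j^{-\mu/p}\quad\text{on }(t_j,t_{j+1})\times B_{r_j}.
\end{equation}

By \eqref{low}, $P_2(t)\chi_{B_{r_0}}\ge c$ on $B_{r_0}$ for $t\le r_0^\beta$, with $c$ independent of $r_0$. So \eqref{ind} holds for $j=0$ with $\underline I_0=c^{-1}e^{\Lambda}r_0^{-\mu/p}\chi_{B_{r_0}}$. The mass of this function tends to $0$ with $r_0$.

Assume \eqref{ind} for some $j$. Then $q\ge ks_0r_j^{-\mu}/4$ on the same cylinder. Let $t\in(t_{j+1},t_{j+2})$ and $x\in B_{r_j}$. For $s\in(t_j,t_j+r_j^\beta/2)$ we have $t-s\asymp r_j^\beta$. Lemma \ref{linear} and \eqref{low} give
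\[
I(t,x)\ge e^{-\Lambda}\int_{t_j}^{t_j+r_j^\beta/2}P_2(t-s)q(s)(x)\,ds\ge c\,r_j^{\beta-\mu},
\]
with $c$ independent of $j,r_0,u$. Since $\mu-\beta>\mu/p$, this exceeds $r_{j+1}^{-\mu/p}$ for all $j$ once $r_0$ is small. This proves \eqref{ind}. So $I$ is unbounded on $Q_{t_\infty}$, a contradiction.
\end{proof}

Theorems \ref{global}, \ref{necessary} and \ref{saturated} together settle power growth, including the endpoint.

\begin{corollary}
Let $\beta<\alpha$, $k>0$ and $p\ge1$. The solution is global for all data, all $u\in U_{ad}$ and all incidences $g(t,x,z)\le kz^p$ if and only if either $p<p_*$, or $p=p_*$ and $\alpha=n=2$.
\end{corollary}

\subsection{Blow-up for a pure power}
We now take $g=I\psi(I)$ with $\psi(I)=kI^{p-1}$. Marciniak-Czochra, Karch, Suzuki and Zienkiewicz \cite{MKSZ} obtained blow-up from cusp-shaped data when the growing species does not diffuse. In \eqref{sys} diffusion would smooth such a cusp. We use the treatment to maintain it.

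\begin{theorem}\label{power}
Let $\Omega=(0,1)^n$, with centre $x_0$. Let $a_2$ be constant, $U_2>0$, and $g=kz^p$ with $k>0$. Assume
\[
\alpha>2\beta,\qquad p>\frac{\alpha}{\alpha-2\beta},
\]
and fix $\gamma$ in the nonempty interval $(2\beta,\alpha(p-1)/p)$. For every small $T>0$ there are a positive $I_0\in C(\overline\Omega)$ and a control $(0,u_2)\in U_{ad}$ such that the solution with $S_0=1$ satisfies
\[
\tfrac12\le S\le\tfrac32,\qquad I(t,x)\asymp\big(T-t+|x-x_0|^\gamma\big)^{-1/(p-1)}\qquad\text{on }Q_T .
\]
In particular $T_{\max}=T$.
\end{theorem}

For example, with the incidence $kSI^2$ all solutions are bounded if $\alpha<2\beta$, while Theorem \ref{power} applies if $\alpha>4\beta$.

For the proof, identify functions on the cube with functions on $\mathbb R^n$ that are even and $2$-periodic in each variable. Then $A_i$ acts as $d_i(-\Delta)^{\theta_i/2}$. Let $T\le1$ and
\[
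\delta(x)=\frac1\pi\Big(\sum_{j=1}^n\cos^2\pi x_j\Big)^{1/2},\qquad \ell(t,x)=(T-t)^{1/\gamma}+\delta(x).
\]
The function $\delta$ is $1$-Lipschitz, and $\delta\asymp|x-x_0|$ on $\Omega$. Hence, for $r$ in a bounded range,
\begin{equation}\label{mass}
\int_{B(y,r)}\delta^a\le Cr^{n+a}\qquad(-n<a\le0,\ y\in\mathbb R^n).
\end{equation}
For $\eta\in(0,2)\setminus\{1\}$ and $a\in\mathbb R$, let $X_a^\eta$ be the space of continuous $f$ on $[0,T)\times\mathbb R^n$, with the above symmetries, such that
\[
\|f\|_{\eta,a}=\sup_{t,x}\ \ell(t,x)^{-a}\,\big\|f(t,x+\ell(t,x)\,\cdot\,)\big\|_{C^\eta(B_{1/4})}<\infty .
\]
Since $\ell$ is $1$-Lipschitz in $x$, replacing $B_{1/4}$ by $B_{1/2}$ gives an equivalent norm.

\begin{lemma}\label{weighted}
Let $\beta<1$. The following hold, with bounds independent of $T\le1$.
\begin{enumerate}
\item[(a)] $X_a^\eta\cdot X_{a'}^\eta\subset X^\eta_{a+a'}$. If $Z\in X^\eta_\gamma$ and $Z\ge c\ell^\gamma$, then $Z^\lambda\in X^\eta_{\lambda\gamma}$ for each real $\lambda$.
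\item[(b)] If $f\in X^\eta_a$ and $a-\eta>-\gamma$, then $(T-t)^{-1}\int_t^Tf(s)\,ds\in X^\eta_a$.
\item[(c)] If $-n<a\le0$ and $0<\eta-\beta<1$, then $A_2$ and the identity map $X^\eta_a$ into $X^{\eta-\beta}_{a-\beta}$.
\item[(d)] Let $\eta<\mu<\alpha$. If $f$ is measurable and $|f|\le\ell^{-\mu}$, then $v(t)=\int_0^tP_1(t-s)f(s)\,ds$ satisfies $\|v\|_{\eta,0}\le CT^{1-\mu/\alpha}$. These functions $v$ form a relatively compact subset of $C(\overline{Q_T})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the product and chain rules to the rescaled functions.

(b) For $\eta<1$, a bound in $X_a^\eta$ is equivalent to the two inequalities
\[
|f|\le C\ell^a,\qquad |f(t,x)-f(t,y)|\le C|x-y|^\eta\big(\ell(t,x)^{a-\eta}+\ell(t,y)^{a-\eta}\big)
\]
for all $x,y$. Indeed, if $|x-y|\ge\ell(t,x)/4$, both weights are at most $5|x-y|$, and the second inequality follows from the first. For $\eta>1$, the bound is equivalent to $|f|\le C\ell^a$ together with these two inequalities for $\nabla f$, with indices $a-1$ and $\eta-1$. All powers of $\ell$ that occur exceed $-\gamma$. It therefore suffices to show
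\[
\frac1{T-t}\int_t^T\ell(s,x)^\lambda ds\le C\ell(t,x)^\lambda\qquad(\lambda>-\gamma).
\]
For $\lambda\ge0$ this holds by monotonicity. For $\lambda<0$, use $\ell(s,x)^\lambda\le\min\{(T-s)^{\lambda/\gamma},\delta(x)^\lambda\}$.

(c) The statement on the identity holds because $\ell$ is bounded. Let $\|f\|_{\eta,a}\le1$, fix $(t,x)$, and put $\ell=\ell(t,x)$ and $\tilde f=\ell^{-a}f(t,x+\ell\,\cdot\,)$. Then $\tilde f$ is bounded in $C^\eta(B_{1/2})$. By \eqref{mass}, its $L^1$ norms on unit balls are uniformly bounded. Take $\chi\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{3/8}$. The operator $(-\Delta)^{\beta/2}$ is bounded from $C^\eta(\mathbb R^n)$ to $C^{\eta-\beta}(\mathbb R^n)$ \cite[Propositions 2.5 and 2.6]{Si}, which handles $\chi\tilde f$. On $B_{1/4}$, it acts on $(1-\chi)\tilde f$ through the kernel $-c|\xi-\xi'|^{-n-\beta}$ with $|\xi-\xi'|\ge1/8$. This part is bounded in $C^1(B_{1/4})$. Scaling back proves (c).

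(d) The operator $P_1(\tau)$ is convolution with the free kernel $\Gamma_\tau$ of $A_1$, and
\begin{equation}\label{grad}
|\nabla^j\Gamma_\tau(z)|\le C\tau(\tau^{1/\alpha}+|z|)^{-n-\alpha-j},\qquad j=0,1,2.
\end{equation}
The cases $j=1,2$ follow from the case $j=0$ in dimensions $n+2$ and $n+4$. Indeed, the radial profiles satisfy $\partial_r\Gamma^{(n)}_\tau=-2\pi r\,\Gamma_\tau^{(n+2)}$, first for the Gaussian and then by subordination. By \eqref{mass} and a tiling with cubes of side $\tau^{1/\alpha}$,
\begin{equation}\label{kato}
\int_{\mathbb R^n}\tau(\tau^{1/\alpha}+|x-y|)^{-n-\alpha}\delta(y)^{-\mu}dy\le C\tau^{-\mu/\alpha}\qquad(\tau\le1).
\end{equation}

Fix $(t,x)$ and $\ell=\ell(t,x)$. Let $f_1$ be the restriction of $f$ to $(t-\ell^\alpha,t)\times B(x,\ell/2)$, and let $f_2=f-f_1$. Write $\tau=t-s$. If $x'\in B(x,\ell/4)$ and $f_2(s,y)\ne0$, then $\tau^{1/\alpha}+|x'-y|\ge\ell/4$. So \eqref{grad} and \eqref{kato} give
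\[
\ell^j|\nabla^j\Gamma_\tau*f_2(s)|(x')\le C\tau^{-\mu/\alpha},\qquad j=0,1,2.
\]
Next, $|f_1|\le C\ell^{-\mu}$, and $f_1(s)=0$ unless $\tau<\ell^\alpha$. By \eqref{grad} and interpolation, the rescaled $C^\eta$ norm of $\Gamma_\tau*f_1(s)$ is at most
\[
C\ell^{-\mu}(\ell\tau^{-1/\alpha})^\eta\le C\ell^{-\mu}(\ell\tau^{-1/\alpha})^\mu=C\tau^{-\mu/\alpha}.
\]
Integration over $\tau\in(0,t)$ proves the bound on $v$.

Finally, the part of $v$ with $t-s<\varepsilon$ is $O(\varepsilon^{1-\mu/\alpha})$ by \eqref{kato}. The remaining parts are equicontinuous, because the kernel is smooth for times $\ge\varepsilon$ and $f(s)$ is bounded in $L^1(\Omega)$. The Arzel\`a--Ascoli theorem concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Put $m=1/(p-1)$ and $\mu=(m+1)\gamma$, so that $\gamma<\mu<\alpha\le n$. Since $\beta<1$, we can choose $\eta\ne1$ with $2\beta<\eta<\min(\gamma,1+\beta)$. Let
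\[
\mathcal A=A_2+a_2+U_2/2,\qquad \mathcal K=\{S\in C(\overline{Q_T}):\|S-1\|_{\eta,0}\le1/2\}.
\]
The set $\mathcal K$ is closed and convex in $C(\overline{Q_T})$, and its elements take values in $[1/2,3/2]$. Constants below are independent of $T\le1$ and of $S\in\mathcal K$.

\textbf{Step 1: the profile.} For $S\in\mathcal K$ define
\[
Z=\delta^\gamma+k(p-1)\int_t^TS\,ds,\qquad V=Z^{-m},\qquad W=V^p\int_t^TV^{-p}\mathcal AV\,ds,
\]
and put $I=V+W$.

We have $\delta^\gamma\in X^\eta_\gamma$. Indeed, each of its rescalings has the form $|F|^\gamma$ with $F$ bounded in $C^2(B_{1/4};\mathbb R^n)$, and $\eta<\gamma$. Also $T-t\in X_\gamma^\eta$. Parts (a) and (b) of Lemma \ref{weighted} give $Z\in X^\eta_\gamma$, and clearly $Z\asymp\ell^\gamma$. Parts (a)--(c) then give, in turn,
\[
V\in X^\eta_{-m\gamma},\qquad V^{-p}\mathcal AV\in X^{\eta-\beta}_{\gamma-\beta},\qquad
\frac W{T-t}\in X^{\eta-\beta}_{-m\gamma-\beta},\qquad \frac{\mathcal AW}{T-t}\in X^{\eta-2\beta}_{-m\gamma-2\beta}.
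\]
Part (c) applies both times because $m\gamma+\beta<\mu<n$. Since $V\asymp\ell^{-m\gamma}$ and $\ell^\gamma\ge T-t$,
\begin{equation}\label{W}
\frac{|W|}V\le C(T-t)\ell^{-\beta}\le CT^{1-\beta/\gamma},\qquad
\frac{|\mathcal AW|}V\le C(T-t)\ell^{-2\beta}\le CT^{1-2\beta/\gamma}.
\end{equation}
For small $T$ we thus have $|W|\le V/2$ and $I\asymp\ell^{-m\gamma}$.

\textbf{Step 2: the treatment.} Differentiation gives $\partial_tV=kSV^p$ and $\partial_tW=kpSV^{p-1}W-\mathcal AV$. Therefore
\[
\partial_tI+\mathcal AI=kSI^p+R,\qquad R=\mathcal AW-kS\big(I^p-V^p-pV^{p-1}W\big).
\]
By Taylor's formula, \eqref{W} and $V^{p-1}\asymp\ell^{-\gamma}$, the last bracket has modulus at most
\[
CV^{p-2}W^2\le CV\ell^{-\gamma-2\beta}(T-t)^2\le CT^{1-2\beta/\gamma}V .
\]
Hence $|R|\le CT^{1-2\beta/\gamma}I$. Since $\gamma>2\beta$, for small $T$ the function
\[
u_2=U_2/2-R/I
\]
takes values in $[0,U_2]$. We extend it by $0$ to $t\ge T$. With this control, $I$ satisfies the second equation of \eqref{sys} pointwise on $[0,T)$. All its terms are continuous, so it also holds in Duhamel form.

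\textbf{Step 3: the susceptibles.} With $I$ built from $S$ as above, set
\[
(\mathcal TS)(t)=1+\int_0^tP_1(t-s)\big(b-a_1S-kSI^p\big)(s)\,ds .
\]
The source is bounded in modulus by $C\ell^{-\mu}$. By Lemma \ref{weighted}(d), for small $T$ the map $\mathcal T$ sends $\mathcal K$ into a relatively compact subset of $\mathcal K$.

To check continuity, let $S_j\to S$ uniformly in $\mathcal K$. For each $t<T$, the functions $V_j(t)$ converge uniformly to $V(t)$ and stay bounded in $C^\eta$. As $\eta>\beta$, it follows that $\mathcal AV_j\to\mathcal AV$ pointwise. The functions $V_j^{-p}\mathcal AV_j$ are uniformly bounded, so $I_j\to I$ pointwise. By dominated convergence and \eqref{kato}, $\mathcal TS_j\to\mathcal TS$ pointwise. By compactness the convergence is uniform.

Schauder's theorem now gives a fixed point $S\in\mathcal K$. It solves the first equation of \eqref{sys} with $u_1=0$ and $S_0=1$. Taking $I_0=I(0)$ completes the proof.
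\end{proof}

\section{Existence of an optimal control}\label{s:opt}

Since the bounds of Theorem \ref{global} are uniform on $U_{ad}$, the control problem can be treated by the standard route, which is also that of \cite[Sections 4 and 5]{Ah}. Controls are now restricted to $(0,T)$.

\begin{theorem}
Under any of the conditions {\rm(i)--(iv)} of Theorem \ref{global}, and for every $T>0$, the cost \eqref{cost} attains its minimum on $U_{ad}$.
\end{theorem}

\begin{proof}
Let $u^j$ be a minimizing sequence, with states $y^j=(S^j,I^j)$. Along a subsequence, $u^j$ converges weakly-$*$ in $L^\infty$ to some $u^*\in U_{ad}$. By Theorem \ref{global}, the states and the reaction terms are bounded in $L^\infty(Q_T)$. By Lemma \ref{energy}, $y_i^j-P_i(\cdot)y_i^j(0)$ is bounded in $W^{1,2}(0,T;L^2(\Omega))\cap L^\infty(0,T;D(A_i^{1/2}))$. The space $D(A_i^{1/2})$ embeds compactly in $L^2(\Omega)$. So a subsequence of $y^j$ converges in $C([0,T];L^2(\Omega))^2$ to a bounded nonnegative pair $(S^*,I^*)$.

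Then $S^jg(\cdot,I^j)\to S^*g(\cdot,I^*)$ strongly in $L^2(Q_T)$. The products $\chi_\omega u_1^jS^j$ and $u_2^jI^j$ converge weakly in $L^2(Q_T)$ to $\chi_\omega u_1^*S^*$ and $u_2^*I^*$. Passing to the limit in Duhamel's formula shows that $(S^*,I^*)$ is the state of $u^*$. Weak lower semicontinuity of the norms gives $J(u^*)\le\liminf J(u^j)$.
\end{proof}

\section{Necessary optimality condition}\label{s:nec}

Let $u^*$ be optimal, with state $y^*=(S^*,I^*)$ and coefficients $c_1^*,c_2^*$. When $g$ is $C^1$ in $z$, put $A=\operatorname{diag}(A_1,A_2)$ and
\[
B=\begin{pmatrix}-g(\cdot,I^*)-c_1^*&-S^*\partial_zg(\cdot,I^*)\\ g(\cdot,I^*)&S^*\partial_zg(\cdot,I^*)-c_2^*\end{pmatrix}.
\]

\begin{theorem}
Assume one of the conditions {\rm(i)--(iv)} of Theorem \ref{global}, and let $g$ be $C^1$ in $z$. The adjoint problem
\begin{equation}\label{adj}
-\partial_t\phi+A\phi=B^\top\phi+(0,\rho I^*)^\top,\qquad\phi(T)=0,
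\end{equation}
has a unique bounded strong solution. Almost everywhere on $Q_\omega$ and $Q_T$, respectively,
\[
u_1^*=\min\Big(U_1,\max\Big(0,\frac{S^*\phi_1}{\sigma_1}\Big)\Big),\qquad
u_2^*=\min\Big(U_2,\max\Big(0,\frac{I^*\phi_2}{\sigma_2}\Big)\Big).
\]
\end{theorem}

\begin{proof}
The matrix $B$ is bounded. After reversing time, \eqref{adj} is solved by Picard iteration, and Lemma \ref{energy} shows that the solution is strong.

Let $v\in U_{ad}$, $h=v-u^*$ and $0<\varepsilon\le1$. Let $y^\varepsilon=(S^\varepsilon,I^\varepsilon)$ be the state of $u^*+\varepsilon h$. The quotient $\xi^\varepsilon=(y^\varepsilon-y^*)/\varepsilon$ solves
\[
\partial_t\xi^\varepsilon+A\xi^\varepsilon=B^\varepsilon\xi^\varepsilon-(\chi_\omega S^*h_1,\ I^*h_2)^\top,\qquad\xi^\varepsilon(0)=0 .
\]
Here $B^\varepsilon$ is obtained from $B$ by replacing $u^*$ with $u^*+\varepsilon h$, $g(\cdot,I^*)$ with $g(\cdot,I^\varepsilon)$, and $\partial_zg(\cdot,I^*)$ with $\int_0^1\partial_zg(\cdot,I^*+\lambda(I^\varepsilon-I^*))\,d\lambda$.

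By Theorem \ref{global}, $B^\varepsilon$ is uniformly bounded. By Gronwall's lemma so is $\xi^\varepsilon$. Hence $y^\varepsilon\to y^*$ uniformly, and $B^\varepsilon\to B$ in $L^2(Q_T)$ by dominated convergence. Another use of Gronwall's lemma gives $\xi^\varepsilon\to\xi$ in $L^2(Q_T)^2$, where $\xi$ solves the same problem with $B$ in place of $B^\varepsilon$. Pairing that equation with $\phi$ and using \eqref{adj}, we find
\[
\rho\int_{Q_T}I^*\xi_2=-\int_{Q_\omega}S^*\phi_1h_1-\int_{Q_T}I^*\phi_2h_2 .
\]
Optimality of $u^*$ therefore gives
\[
0\le\lim_{\varepsilon\downarrow0}\frac{J(u^*+\varepsilon h)-J(u^*)}\varepsilon
=\int_{Q_\omega}(\sigma_1u_1^*-S^*\phi_1)h_1+\int_{Q_T}(\sigma_2u_2^*-I^*\phi_2)h_2 .
\]
Since $v\in U_{ad}$ is arbitrary, $u_1^*$ and $u_2^*$ are the pointwise projections of $S^*\phi_1/\sigma_1$ and $I^*\phi_2/\sigma_2$ onto $[0,U_1]$ and $[0,U_2]$.
\end{proof}

\end{document}
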